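# Covert Timing by Packet Insertion on Poisson Packet Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jack's packets form a Poisson process of rate $\lambda$ on $[0,T]$ and pass through an exponential-server queue of fixed rate $\mu>\lambda$. Alice may add packets ahead of the queue, but she cannot delay or remove any, and she does not observe the queue. Warden Willie sees the exact arrival times. Bob shares an unlimited secret key with Alice, but he sees only departure times and cannot tell her packets from Jack's. We study two scenarios. In the first, Alice knows only Jack's past traffic, and we show that she can covertly and reliably send $\Theta(\sqrt{\lambda T})$ nats and no more. In the second, she knows his traffic $\tau$ seconds ahead. Suppose that $\lambda\tau=(\lambda T)^\alpha$ with $\alpha>0$, and that Willie's two error probabilities must sum to at least $1-\epsilon$. As $T\to\infty$ and then Bob's permitted error probability tends to zero, the optimal number of nats is asymptotic to
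$$\min\{\alpha,\tfrac12\}\;\Phi^{-1}\!\left(\tfrac{1+\epsilon}{2}\right)\sqrt{\lambda T}\,\ln(\lambda T),$$
where $\Phi$ is the standard normal distribution function. Such look-ahead therefore beats the square root law by a logarithmic factor. Yet even with complete knowledge of the traffic, the inserted packets deliver only half of the information that a count of their possible positions suggests. The converse rests on a maximal inequality for a Poisson process sampled at random times.

## I. Introduction

A covert transmitter must hide the fact that she is transmitting. On the Gaussian channel, this limits her to a number of bits of the order of the square root of the blocklength [1]. Soltani, Goeckel, Towsley and Houmansadr [2] brought the question to a link on which Jack sends Poisson traffic to Steve. They proved that Alice can covertly insert on the order of $\sqrt{\lambda T}$ packets, and no more. They also proved that, by buffering and retiming Jack's packets, she can send on the order of $\lambda T$ bits through a queue. Extensions to renewal traffic appear in [3], [4].

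Each result gives the covert pair a strong ability. In the first, Bob can authenticate packets although Willie cannot. In the second, Alice controls the forwarding of Jack's packets. Neither is available to a user who injects traffic into an encrypted link and whose partner only watches that link downstream. This paper determines how much can be sent when both abilities are removed.

Earlier work on timing channels does not answer this question. In the capacity theorem of Anantharam and Verdú [5], and in the covert schemes of Mukherjee and Ulukus [6], the transmitter chooses every arrival time. Queues with competing flows are studied in [7], without a warden. The continuous-time Poisson channel without a peak constraint has infinite covert capacity [8], but no queue perturbs its event times.

There is also related work on transmitters that know the interference. Bross, Lapidoth and Wang [9] showed that noncausal knowledge of spurious counts removes their effect on the capacity of the Poisson channel, while causal knowledge does not help. Their receiver sees those counts at their exact times. State information can yield positive covert rates on some memoryless channels [10]. In steganography, $\sqrt n$ changes to a known cover of length $n$ can carry on the order of $\sqrt n\log n$ bits [11]. The usual construction needs a noiseless copy at the receiver, whereas a queue perturbs every packet.

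Write $n=\lambda T$ and
$$k_\epsilon=2\,\Phi^{-1}\!\left(\tfrac{1+\epsilon}{2}\right)\sqrt n .$$
To first order, $k_\epsilon$ is the number of packets Alice can insert while keeping the sum of Willie's error probabilities at least $1-\epsilon$. Throughout, $\lambda<\mu$ are fixed, the key is unlimited, and Alice receives no feedback from the queue.

In the causal scenario, the optimum is $\Theta(\sqrt n)$ nats whenever $\epsilon$ and Bob's error probability are fixed, positive, and sum to less than one (Theorem 1). Thus the square root law survives without authentication, and watching Jack's past traffic cannot improve its order.

In the look-ahead scenario, with small error probability, the optimal number of nats per inserted packet is
$$\tfrac12\ln\min\{1+\lambda\tau,\sqrt n\},$$
up to a factor arbitrarily close to one and an additive $\mathcal O(\ln\ln n)$ (Theorem 2). For comparison, the logarithm of the number of ways to place $k_\epsilon$ packets among order $n$ service intervals is asymptotic to $k_\epsilon\ln\sqrt n$. A fully informed Alice attains half of this, and no scheme attains more.

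Our construction applies dithered modulo precoding [12], [13] to a weighted packet count, similar to the interval centroids used in flow watermarking [14]. The converse replaces the queue by a sampled arrival process, as is done for a scheduler in [15], and uses a change of measure by conditioning, as in [16]. Its main new ingredient is the maximal inequality of Lemma 3, whose proof uses the projections of the Efron–Stein decomposition [17].

Section II gives the model and metrics. Sections III and IV treat the two scenarios, and Section V concludes.

## II. System Model and Metrics

### A. System Model

We choose the time unit so that $\mu=1$, and hence $0<\lambda<1$. This does not change $\lambda T$ or $\lambda\tau$. Point sets are finite and may have repeated points. We write $x+y$ for their union, $|x|$ for the number of points, and $x[\phi]=\sum_{t\in x}\phi(t)$.

Jack's packet times $A$ form a Poisson process of rate $\lambda$ on $(0,T]$. Alice has a uniform message $W\in\{1,\dots,M\}$, a key $K$ shared with Bob, and private randomness. These are mutually independent and independent of $A$, and $U$ denotes all three together. As in the timing scheme of [2], the key may contain a whole codebook.

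Alice inserts a point set $B\subset(0,T]$. She has *look-ahead* $\tau\ge0$ if, for every $t$, the part of $B$ in $(0,t]$ is a function of $U$ and the part of $A$ in $(0,t+\tau]$. The causal scenario is $\tau=0$. Positive look-ahead models an upstream tap, or traffic that is scheduled in advance.

The stream $X=A+B$ enters an initially empty queue. Let $S$ be a Poisson process of rate one, independent of $(U,A)$. At each point of $S$, one packet departs if any is present. This is the exponential-server queue. Bob estimates $W$ from $K$ and the set $Y$ of departure times in $(0,T]$.

Constants $C,C_1,C_2,\dots$, and those in $\mathcal O(\cdot)$, never depend on $T$ or $\tau$.

### B. Hypothesis Testing

Willie knows the scheme but not $U$. He observes the unlabeled times $A$ under $H_0$ and $X$ under $H_1$. His probabilities of false alarm and missed detection are $\mathbb P_{FA}$ and $\mathbb P_{MD}$.

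### C. Covertness

A scheme is *$\epsilon$-covert* if every test has $\mathbb P_{FA}+\mathbb P_{MD}\ge1-\epsilon$. Equivalently, for every measurable set $\mathcal A$,
$$|\mathbb P(X\in\mathcal A)-\mathbb P(A\in\mathcal A)|\le\epsilon. \tag{1}$$

### D. Reliability

A scheme is *$\zeta$-reliable* if Bob's average error probability is at most $\zeta$. Let $M^*=M^*(T,\tau,\epsilon,\zeta)$ be the supremum of $M$ over $\epsilon$-covert, $\zeta$-reliable schemes with look-ahead $\tau$.

## III. Covert Timing without Advance Knowledge (Causal Scenario)

Bob's observation is determined by $S$ and the number of arrivals before each point of $S$. We first bound the information in these samples. Lemmas 1 and 2 hold for every look-ahead and serve both converses.

A *cell* is an interval $(c-1,c]$ with $c$ an integer, and $x_c$ is the number of points of $x$ in it. A *block* is a union of consecutive cells. Fix a block and restrict all processes to it. Let $z(x,s)$ consist of the set $s$ together with the number of points of $x$ in each subinterval into which $s$ cuts the block. Let $\Pi$ be the law of $A$, let $\Gamma$ be the law of $z(A,S)$, and let $\|\cdot\|$ be the $L^2$ norm.

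A *pattern* $p$ assigns a nonnegative integer $p_c$ to each cell, and $|p|=\sum_cp_c$. The pattern of a point set is its vector of cell counts. Let $V_p$ consist of $p_c$ independent uniform points in each cell $c$, independent of everything else. For $g\in L^2(\Gamma)$, define
$$G_p(a)=\mathbb E\,g\big(z(a+V_p,S)\big),\qquad \rho_p(a)=\prod_c\frac{(a_c+p_c)!}{a_c!\,\lambda^{p_c}} .$$
The weight $\rho_p(a)$ is the ratio of the Poisson probabilities of the count vectors $(a_c)$ and $(a_c+p_c)$. Given its cell counts, a Poisson process has independent uniform points. Hence, for every $F\ge0$,
$$\mathbb E\big[F(A+V_p)/\rho_p(A)\big]\le\mathbb E F(A). \tag{2}$$

Let $\mathcal G$ be a set of pairs $(a,p)$. We call functions $\Lambda_j(a)\ge1$ *admissible for $\mathcal G$* if, for all $j\ge1$ and all nonnegative $g\in L^2(\Gamma)$,
$$\mathbb E\Big[\Lambda_j(A)^{-1}\max_{p:\ |p|=j,\ (A,p)\in\mathcal G}G_p(A)^2\Big]\le\|g\|^2 . \tag{3}$$
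An empty maximum is zero, and we set $\Lambda_0=1$. The maximum lets the inserted pattern depend on all of Jack's traffic in the block.

**Lemma 1.** *Let $(\Lambda_j)$ be admissible for $\mathcal G$. Let $(A',B')$ be any random pair of point sets in the block, independent of $S$, such that $A'$ and the pattern of $B'$ almost surely form a pair in $\mathcal G$. Put $J=|B'|$ and $Z=z(A'+B',S)$. Then the relative entropy satisfies*
$$\mathcal D(P_Z\|\Gamma)\le15\,\mathcal D(P_{A'}\|\Pi)+\mathbb E\big[34J+\ln\Lambda_J(A')\big].$$

**Proof.** Write $D_0=\mathcal D(P_{A'}\|\Pi)$, and assume it is finite. Given $S$, every count vector has positive probability under $\Gamma$, so $P_Z$ has a density $f$ with respect to $\Gamma$. Put
$$h=\int(\sqrt f-1)^2\,d\Gamma,\qquad g=\sqrt{(f/4-1)_+}.$$
The Appendix verifies the pointwise inequalities
$$g^2\le(\sqrt f-1)^2,\qquad f\ln f-f+1\le f\ln(1+g^2)+5(\sqrt f-1)^2. \tag{4}$$
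They give
$$\|g\|^2\le h,\qquad \mathcal D(P_Z\|\Gamma)\le\mathbb E\ln\big(1+g(Z)^2\big)+5h. \tag{5}$$

The squared Hellinger distance $\int(\sqrt{dP}-\sqrt{dP'})^2$ is at most twice the total variation distance, and at most the relative entropy. The variables $Z$ and $z(A',S)$ agree when $J=0$. The triangle inequality and data processing therefore give
$$h\le4\,\mathbb EJ+2D_0. \tag{6}$$

Now fix a value $(a,b)$ of $(A',B')$, where $b$ has pattern $p$ and $|p|=j\ge1$. For $t\in b$, cut the cell of $t$ at the points of $S$, and let $\gamma_t$ be the length of the piece containing $t$. Given $S$, we have $z(a+V_p,S)=z(a+b,S)$ with probability at least $\prod_{t\in b}\gamma_t$. Thus
$$g\big(z(a+b,S)\big)\le\Big(\prod_{t\in b}\gamma_t^{-1}\Big)\,\mathbb E\big[g(z(a+V_p,S))\mid S\big].$$
At least half of the cell lies on one side of $t$, so $\mathbb P(\gamma_t<u)\le2u$ and $\mathbb E\ln(1/\gamma_t)\le2$. Using $1+g^2\le(1+g)^2$ and Jensen's inequality,
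$$\mathbb E\ln\big(1+g(z(a+b,S))^2\big)\le4j+2\ln(1+G_p(a))\le4j+\ln2+\ln\big(1+G_p(a)^2\big).$$
Define
$$F(a)=\mathbb E\,g(z(a,S))^2+\sum_{j\ge1}\frac{2^{-j}}{\Lambda_j(a)}\max_{|p|=j,\ (a,p)\in\mathcal G}G_p(a)^2 .$$
Since $1+G_p(a)^2\le2^j\Lambda_j(a)(1+F(a))$, we obtain
$$\mathbb E\ln\big(1+g(z(a+b,S))^2\big)\le6j+\ln\Lambda_j(a)+\ln(1+F(a)). \tag{7}$$
By Jensen's inequality, (7) also holds for $j=0$.

By (3) and (5), $\int F\,d\Pi\le2h$. The Donsker–Varadhan inequality, $\mathbb E_Pu\le\mathcal D(P\|P')+\ln\mathbb E_{P'}e^u$, gives $\mathbb E\ln(1+F(A'))\le D_0+2h$. Combining this with (5) and (7),
$$\mathcal D(P_Z\|\Gamma)\le\mathbb E[6J+\ln\Lambda_J(A')]+D_0+7h .$$
Substituting (6) completes the proof. ∎

For the converses, extend $A$ and $X$ to $(0,\lceil T\rceil]$ by the same independent Poisson traffic. This preserves (1). Partition that interval into blocks with right endpoints $t_1<t_2<\cdots$.

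An inserted packet in block $i$ is *late* if it lies in $(t_i-\tau,t_i]$ and block $i$ is not the last. Let $J_{\rm late}$ count the late packets. Let $B_i$ consist of the other inserted packets of block $i$, and let $A_i,S_i$ be the restrictions of $A,S$ to that block. By the look-ahead constraint, $B_i$ is a function of $(U,A_1,\dots,A_i)$.

**Lemma 2.** *Consider a $\zeta$-reliable scheme. For each block $i$, let $(\Lambda^{(i)}_j)$ be admissible for a set $\mathcal G_i$. Let $\mathcal E$ be an event determined by $(U,A)$, with $\mathbb P(\mathcal E)\ge\delta>\zeta$. Suppose that, on $\mathcal E$, we have $|B|\le n$ and each $A_i$ forms a pair in $\mathcal G_i$ with the pattern of $B_i$. Then*
$$\Big(1-\frac\zeta\delta\Big)\ln M\le\mathbb E\Big[34|B|+\sum_i\ln\Lambda^{(i)}_{|B_i|}(A_i)+J_{\rm late}\ln(T+2)\,\Big|\,\mathcal E\Big]+\ln\frac{2n+2}{\delta^{16}} .$$

**Proof.** All laws, entropies and expectations below are conditional on $\mathcal E$. The conditioned law has relative entropy at most $\ln(1/\delta)$ from the original law. Under it, $S$ is still Poisson and independent of $(U,A)$.

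Bob's error probability is now at most $\zeta/\delta$. The chain rule for relative entropy gives $H(W|K)\ge\ln M-\ln(1/\delta)$. By Fano's inequality,
$$(1-\zeta/\delta)\ln M\le I(W;Y|K)+\ln(2/\delta). \tag{8}$$

Let $Z_i=z(A_i+B_i,S_i)$ and $Z=(Z_i)_i$. Let $L$ list, for each late packet, the number of points of $S$ that precede it. Then $Z$ determines $S$, and $(Z,L)$ determines $Y$. Describing first the length of $L$ and then its entries,
$$I(W;Y|K)\le I(U;Z)+H(L|S)\le I(U;Z)+\ln(n+1)+\mathbb EJ_{\rm late}\ln(T+2). \tag{9}$$
Here we used the independence of $J_{\rm late}$ and $S$, and $\mathbb E\ln(|S|+1)\le\ln(T+2)$.

The variable $\mathcal F_i=(U,A_{<i},S_{<i})$ determines $Z_{<i}$, because the late packets have been excluded. The chain rule and convexity give
$$I(U;Z)\le\mathbb E\,\mathcal D\Big(P_{Z|U}\,\Big\|\prod_i\Gamma_i\Big)\le\sum_i\mathbb E\,\mathcal D(P_{Z_i|\mathcal F_i}\|\Gamma_i).$$
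Given $\mathcal F_i$, the process $S_i$ is Poisson and independent of $(A_i,B_i)$, so Lemma 1 applies to each term. Finally,
$$\sum_i\mathbb E\,\mathcal D(P_{A_i|\mathcal F_i}\|\Pi_i)=\mathbb E\,\mathcal D\Big(P_{A|U}\,\Big\|\prod_i\Pi_i\Big)\le\ln(1/\delta).$$
Together with (8) and (9), this proves the lemma. ∎

**Theorem 1.** *Fix $\lambda<\mu$ and $\epsilon,\zeta>0$ with $\epsilon+\zeta<1$. If $\tau=0$, then $\ln M^*=\Theta(\sqrt{\lambda T})$ as $T\to\infty$. This order is achievable even if Alice never observes Jack's packets.*

**Proof.** *(Achievability)*

**Construction:** Let $k=k_\epsilon/2$. Divide $(0,T]$ into $m=\lfloor T/w_0\rfloor$ slots of length $w=T/m$, where $w_0\ge1$ is a constant chosen below. Let $\phi_i$ be the tent function that vanishes outside slot $i$, rises linearly to one at its midpoint, and falls linearly back to zero.

The key contains independent Poisson variables $n_1,\dots,n_m$ of mean $k/m$. Slot $i$ is *active* if $n_i\ge1$. In an active slot, Alice inserts $n_i-1$ *filler* packets at independent uniform times. She also inserts one packet at a time where $\phi_i$ equals a *level* $\theta_i$, choosing between the two such times by a fair coin.

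The key also contains independent uniform variables $\theta_i(v)\in[0,1)$ for every slot $i$ and message $v$. Alice uses $\theta_i=\theta_i(W)$. Bob chooses the message that maximizes
$$\Sigma(v)=\sum_{i\text{ active}}\big(\theta_i(v)-\tfrac12\big)Y[\phi_i].$$

**Analysis:** (*Covertness*) A uniform level gives a uniform time in the slot. Hence $B$ is a Poisson process of rate $k/T$, independent of $A$. As in [2], the packet count is a sufficient statistic for Willie. Its likelihood ratio is monotone, so the total variation distance is the largest difference between the distribution functions of $\mathrm{Poisson}(n)$ and $\mathrm{Poisson}(n+k)$.

For $k=b\sqrt n$, the central limit theorem shows that this distance tends to $2\Phi(b/2)-1$. The scheme is therefore $\epsilon$-covert for large $T$ whenever $k/k_\epsilon$ is a constant less than one.

(*Reliability*) The expected number of fillers is at most $k^2/(2m)$. Since $k/m\to0$, the number of active slots divided by $k$ tends to one in probability.

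Let $Q(t)$ be the number of packets in the queue. Let $Q^0$ and $Y^0$ be the queue length and departures produced by $A$ alone, with the same $S$. Integration by parts gives
$$Y[\phi_i]=X[\phi_i]+\int\phi_i'Q\,dt,\qquad Y^0[\phi_i]=A[\phi_i]+\int\phi_i'Q^0\,dt. \tag{10}$$
The following estimate is proved in the Appendix.

**Fact 1.** *Let $B$ be Poisson of rate $k/T\le(1-\lambda)/2$, independent of $(A,S)$, and let $k,w\ge1$. There is a constant $C_\lambda$, depending only on $\lambda$, such that*
$$\mathbb E\Big|\int\phi_i'Q^0\,dt\Big|\le\frac{C_\lambda}{\sqrt w},\qquad \sum_{i=1}^m\mathbb E\Big|\int\phi_i'(Q-Q^0)\,dt\Big|\le\frac{C_\lambda k}{w}.$$

By (10), each active slot has $Y[\phi_i]=\theta_i+Y^0[\phi_i]+e_i$, where $e_i$ is the fillers' contribution plus $\int\phi_i'(Q-Q^0)\,dt$. We consider the three resulting parts of $\Sigma(W)$, with all sums taken over active slots.

- By the law of large numbers, $k^{-1}\sum(\theta_i-\frac12)\theta_i\to1/12$ in probability.
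- The levels are independent of $Y^0$, and $Y^0[\phi_i]$ is at most the number of points of $S$ in the slot. So $\sum(\theta_i-\frac12)Y^0[\phi_i]$ has mean zero and variance at most $k(w^2+w)$.
- By Fact 1, $\mathbb E\sum|e_i|\le C_\lambda k/w_0+o(k)$.

Choose $w_0$ large in terms of $\lambda$ and $\zeta$. Then, for large $T$, we have $\Sigma(W)\ge k/24$ with probability at least $1-\zeta/3$.

Each $Y[\phi_i]$ is also at most the number of points of $S$ in the slot. By Markov's inequality, there is a constant $C_1$ such that $\sum Y[\phi_i]^2\le C_1k$ with probability at least $1-\zeta/3$. The other codewords are independent of $Y$ and the active slots. On this event, Hoeffding's inequality bounds the conditional probability of $\Sigma(v)\ge k/24$ by $e^{-k/(288C_1)}$ for each $v\ne W$.

(*Number of Covert Nats*) By the union bound, $M=\lfloor e^{k/(300C_1)}\rfloor$ gives a $\zeta$-reliable scheme for large $T$.

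*(Converse)* Consider the statistic $\Psi(x)=\sum_c\ln(x_c!\,\lambda^{-x_c})$. The variable $\Psi(A)$ is a sum of $\lceil T\rceil$ i.i.d. terms of finite variance. Choose $\beta>0$ with $\delta:=1-\epsilon-2\beta>\zeta$. By Chebyshev's inequality, there is a constant $C_2$ such that
$$\mathbb P\big(|\Psi(A)-\mathbb E\Psi(A)|>C_2\sqrt n\big)\le\beta .$$
By (1), $\Psi(X)$ exceeds $\mathbb E\Psi(A)+C_2\sqrt n$ with probability at most $\epsilon+\beta$. Therefore
$$\mathcal E=\{\Psi(X)-\Psi(A)\le2C_2\sqrt n\}$$
has probability at least $\delta$. Each inserted packet raises $\Psi$ by at least $\ln(1/\lambda)$, so $|B|=\mathcal O(\sqrt n)$ on $\mathcal E$.

Take each cell as a block. Since $\tau=0$, no packet is late. A single cell has only one pattern of size $j$. By Jensen's inequality and (2), the functions $\Lambda_j(a)=(|a|+j)!/(|a|!\,\lambda^j)$ are admissible for the set of all pairs. Moreover,
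$$\sum_i\ln\Lambda_{|B_i|}(A_i)=\Psi(X)-\Psi(A).$$
Lemma 2 now gives $\ln M=\mathcal O(\sqrt n)$. ∎

## IV. Covert Timing with Advance Knowledge (Look-Ahead Scenario)

Fact 1 shows that the queue changes the weighted count of a long slot by only about $w^{-1/2}$. One inserted packet can change that count by any amount between zero and one. If Alice knows Jack's packets in the slot, she can therefore select among about $\sqrt w$ values of the count modulo one.

Her packet has about $w$ distinguishable positions, however, so a better statistic might seem to offer $w$ choices. The next lemma rules this out for every statistic and every number of inserted packets. The factor one half in Theorem 2 comes from its square root.

**Lemma 3.** *Consider a block of at most $N$ cells and an integer $R\ge1$. Let $\mathcal G$ consist of the pairs $(a,p)$ with $a_c\le R$ and $p_c\le R$ in every cell. For an absolute constant $C_0$, the constants*
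$$\Lambda_j=\Big(\frac{C_0R}{\lambda}\sqrt{1+N/j}\Big)^{j}$$
*are admissible for $\mathcal G$.*

**Proof.** Fix $j\ge1$ and put $d=\lceil\sqrt{N/j}\,\rceil$. Divide the block into $m\le N/d+1$ *windows*, each of at most $d$ consecutive cells.

For a window $\nu$, let $\mathcal H_\nu$ be the subspace of $L^2(A_\nu,S_\nu)$ consisting of functions of $z(A_\nu,S_\nu)$. We write its elements as $g(x,s)$. Let $P_\nu$ be the orthogonal projection on $L^2(A_\nu,S_\nu)$ that averages over $S_\nu$.

(*One Window*) Fix a window and drop its index. For $r\ge1$, consider its patterns of size $r$ with all entries at most $R$, assuming there are any. Join two patterns by an edge if they differ by moving one packet to an adjacent cell.

Let $p^*$ be the pattern that fills the cells to capacity $R$ from the left. Starting from any pattern, repeatedly move a packet one cell to the left into a cell that is not full. This reaches $p^*$ along at most $rd$ distinct edges. By the Cauchy–Schwarz inequality, every real function $u$ on these patterns satisfies
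$$\max_pu(p)^2\le q_r(u):=2u(p^*)^2+2rd\sum_{\text{edges }\{p,p'\}}\big(u(p)-u(p')\big)^2. \tag{11}$$
For $r=0$, put $q_0(u)=u(0)^2$.

Let $\mathbf 1_R$ indicate that $A$ has at most $R$ points in each cell of the window. Define a nonnegative quadratic form on $\mathcal H$ by
$$\mathcal Q_r(g)=\mathbb E\big[\mathbf 1_R\;q_r\big(p\mapsto G_p(A)\big)\big].$$
We claim that
$$\mathcal Q_r(g)\le(208R/\lambda)^r\big(\|Pg\|^2+b_r\|(1-P)g\|^2\big), \tag{12}$$
where $b_0=0$ and $b_r=d^r$ for $r\ge1$.

When $\mathbf 1_R=1$, we have $\rho_p(A)\le(2R/\lambda)^r$. Jensen's inequality and (2) thus give, for every $F\in L^2(\Pi)$,
$$\mathbb E\Big[\mathbf 1_R\big(\mathbb E[F(A+V_p)\mid A]\big)^2\Big]\le(2R/\lambda)^r\|F\|^2. \tag{13}$$
Taking $F=Pg$ proves (12) for $r=0$. For $r\ge1$, it bounds the contribution of $p^*$ by $2(2R/\lambda)^r\|Pg\|^2$.

Next consider an edge $\{p,p'\}$ that moves a packet between cells $c$ and $c+1$. Define
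$$\chi_c=1-e^2\,\mathbf 1\{S\text{ has no point in these two cells}\},\qquad \hat g_c(x)=\mathbb E[\chi_c\,g(x,S)].$$
Couple $V_p$ and $V_{p'}$ so that they differ only in the moved packet. If $S$ has no point in the two cells, then $z(a+V_p,S)=z(a+V_{p'},S)$. Otherwise $\chi_c=1$. In either case, multiplying $g(a+V_p,S)-g(a+V_{p'},S)$ by $\chi_c$ leaves it unchanged. Hence
$$G_p(a)-G_{p'}(a)=\mathbb E\,\hat g_c(a+V_p)-\mathbb E\,\hat g_c(a+V_{p'}),$$
and (13) gives
$$\mathbb E\big[\mathbf 1_R\,(G_p(A)-G_{p'}(A))^2\big]\le4(2R/\lambda)^r\|\hat g_c\|^2. \tag{14}$$

Each $\chi_c$ has mean zero and variance $e^2-1$. Those with even $c$ are independent, as are those with odd $c$. Apply Bessel's inequality to each family for fixed $x$, and then average over $x\sim\Pi$. This yields
$$\sum_c\|\hat g_c\|^2\le2(e^2-1)\|(1-P)g\|^2\le13\,\|(1-P)g\|^2. \tag{15}$$

For a given $c$, an edge is determined by the cells of the other $r-1$ packets, so there are at most $d^{r-1}$ such edges. By (14) and (15), the edges contribute at most
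$$104\,r\,d^r(2R/\lambda)^r\|(1-P)g\|^2$$
to $\mathcal Q_r(g)$. Since $104r\le104^r$, the claim (12) follows.

(*All Windows*) The samples $z(A_\nu,S_\nu)$ are independent, and together they determine $z(A,S)$. Every $g\in L^2(\Gamma)$ therefore belongs to $\bigotimes_\nu\mathcal H_\nu$.

Fix a feasible allocation $\mathbf r=(r_\nu)$ of the $j$ packets to the windows. Each $q_r$ is a sum of squares of linear functionals, so (11) can be applied to one window at a time. It bounds the maximum of $G_p(a)^2$, over allowed patterns with this allocation, by $\big(\bigotimes_\nu q_{r_\nu}\big)(p\mapsto G_p(a))$.

The processes $A$, $S$ and $V_p$ are independent across windows. Multiplying by the indicators and taking the expectation therefore gives $\big(\bigotimes_\nu\mathcal Q_{r_\nu}\big)(g)$. Inequalities between bounded nonnegative quadratic forms are preserved by tensor products. By (12), this expectation is at most
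$$(208R/\lambda)^j\,\langle g,\mathcal B_{\mathbf r}\,g\rangle,\qquad \mathcal B_{\mathbf r}=\bigotimes_\nu\big(P_\nu+b_{r_\nu}(1-P_\nu)\big).$$

(*Sum over Allocations*) We bound the maximum over allocations by their sum. Put $y=1/(2d)$, so that $\sum_ry^rb_r=1$. All the operators $\mathcal B_{\mathbf r}$ are nonnegative. Hence, in the operator order,
$$\sum_{|\mathbf r|=j}\mathcal B_{\mathbf r}\le y^{-j}\sum_{\text{all }\mathbf r}y^{|\mathbf r|}\mathcal B_{\mathbf r}=(2d)^j\bigotimes_\nu\Big(\frac{P_\nu}{1-y}+(1-P_\nu)\Big)\le(2d)^j(1-y)^{-m}.$$
Finally, $(1-y)^{-m}\le e^{m/d}\le e^{j+1}\le e^{2j}$ and $d\le2\sqrt{1+N/j}$. Thus (3) holds with $C_0=832e^2$. ∎

**Theorem 2.** *Fix $\lambda<\mu$ and $\epsilon,\eta\in(0,1)$. There is $\zeta_0>0$ with the following property. For every $\zeta\in(0,\zeta_0]$ there is a constant $C$ such that, for all large $T$ and all $\tau\ge0$,*
$$\frac{1-\eta}{2}\,k_\epsilon\ln\ell-C\sqrt n\ln\ln n\ \le\ \ln M^*\ \le\ \frac{1+\eta}{2}\,k_\epsilon\ln\ell+C\sqrt n\ln\ln n, \tag{16}$$
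*where $n=\lambda T$ and $\ell=\min\{1+\lambda\tau,\sqrt n\}$. In particular, if $\lambda\tau=n^\alpha$ with $\alpha>0$, then*
$$\lim_{\zeta\to0}\limsup_{T\to\infty}\frac{\ln M^*}{\sqrt n\ln n}=\min\{\alpha,\tfrac12\}\,\Phi^{-1}\!\left(\tfrac{1+\epsilon}2\right),$$
*and the same holds with $\liminf$ in place of $\limsup$.*

**Proof.** *(Achievability)* If $\tau<2$, the lower bound in (16) is negative for large $T$, so assume $\tau\ge2$.

**Construction:** Put
$$k=(1-\eta/2)k_\epsilon,\qquad k'=\lceil(1-\eta)k_\epsilon\rceil,\qquad m=\Big\lceil\frac{T}{\min\{\tau,\sqrt n/\ln n\}}\Big\rceil .$$
Use the slots, active slots and fillers of Theorem 1 with these values of $k$ and $m$. For large $T$, the slot length $w=T/m$ satisfies $1\le w\le\tau$ and $w\ge\ell/(4\ln n)$. Also $k/m\to0$, uniformly in $\tau$.

Give the torus $(\mathbb R/\mathbb Z)^{k'}$ the distance obtained by summing the circular distances of the coordinates. For a number $\sigma>0$ chosen below, let the codebook $\{\psi(1),\dots,\psi(M)\}$ be a maximal set with pairwise distances at least $2\sigma k'$. Set $\psi_j(v)=0$ for $j>k'$.

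The key contains an independent uniform dither $\kappa_i\in[0,1)$ for each slot. Suppose slot $i$ is the $j$th active slot, and let $F_i$ be its set of fillers. Alice uses the level
$$\theta_i=\psi_j(W)+\kappa_i-A[\phi_i]-F_i[\phi_i]\pmod 1 .$$
She can compute it at the start of the slot because $w\le\tau$. Bob forms $Y[\phi_i]-\kappa_i$ modulo one for the first $k'$ active slots and chooses the nearest codeword. He declares an error if fewer than $k'$ slots are active.

**Analysis:** (*Covertness*) The dithers make the levels i.i.d. uniform, conditionally on $A$, $W$, the counts $n_i$ and the fillers. Hence $B$ is again Poisson of rate $k/T$ and independent of $A$. The covertness argument of Theorem 1 applies.

(*Reliability*) With probability tending to one, at least $k'$ slots are active. By (10),
$$Y[\phi_i]-\kappa_i=\psi_j(W)+\int\phi_i'Q\,dt\pmod 1 .$$
The set of active slots is independent of $Q^0$ and has expected size at most $k$. Fact 1 gives
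$$\mathbb E\sum_{i\text{ active}}\Big|\int\phi_i'Q\,dt\Big|\le\frac{C_\lambda k}{\sqrt w}+\frac{C_\lambda k}{w}\le\frac{C_3k'}{\sqrt w}.$$
Choose $\sigma=2C_3/(\zeta\sqrt w)$. By Markov's inequality, the total perturbation is less than $\sigma k'$ with probability at least $1-\zeta/2$. This is half the guaranteed separation between codewords, so the scheme is $\zeta$-reliable for large $T$.

(*Number of Covert Nats*) By maximality, the balls of radius $2\sigma k'$ about the codewords cover the torus. Each has volume at most $(4\sigma k')^{k'}/k'!\le(4e\sigma)^{k'}$. Therefore
$$\ln M\ge k'\Big(\tfrac12\ln w-\ln\frac{8eC_3}{\zeta}\Big).$$
Since $w\ge\ell/(4\ln n)$, this proves the lower bound in (16).

*(Converse)* Put $k=(1+\eta/2)k_\epsilon$, write $k=b\sqrt n$, and let $R=\lceil\ln n\rceil$. Consider the detector that accepts $H_0$ on the set
$$\mathcal A=\{x:\ |x|\le n+k/2\ \text{ and }\ x_c\le R\text{ for every cell }c\}.$$
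The probability that some cell contains more than $R$ of Jack's packets is at most $\lceil T\rceil/R!$, which tends to zero. The central limit theorem gives $\mathbb P(A\in\mathcal A)\to\Phi(b/2)$ and $\mathbb P(|A|<n-k/2)\to1-\Phi(b/2)$. By (1), the event
$$\mathcal E=\{X\in\mathcal A,\ |A|\ge n-k/2\}$$
has probability at least $2\Phi(b/2)-1-\epsilon-o(1)$. For large $T$, this is at least
$$\delta:=\tfrac12\big(2\Phi(b/2)-1-\epsilon\big)>0 .$$
On $\mathcal E$, we have $|B|\le k$, and both $A$ and $B$ have at most $R$ points in every cell. So, for $\zeta<\delta$, Lemmas 2 and 3 apply to any partition into blocks. We use two partitions.

First suppose $1+\lambda\tau\ge\sqrt n$. Take a single block, with $N=\lceil T\rceil$. No packet is late. Since $j\ln(1+N/j)$ increases with $j$, on $\mathcal E$ we have
$$\ln\Lambda_{|B|}\le\frac k2\ln\Big(1+\frac Nk\Big)+k\ln\frac{C_0R}{\lambda}=\frac k2\ln\ell+\mathcal O(k\ln\ln n).$$

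Now suppose $1+\lambda\tau<\sqrt n$. Put $\tau'=\lceil\tau\rceil+1$ and $N=R\tau'$. For each offset $s\in\{1,\dots,R\}$, consider the partition with cuts at the times $s\tau'+iN$, $i\ge0$. Its blocks have at most $N$ cells.

A packet is late for at most one offset, so some offset has $\mathbb E[J_{\rm late}\mid\mathcal E]\le k/R$. For this partition, the late packets contribute $\mathcal O(k)$ to the bound of Lemma 2. Since $1+N=\mathcal O(\ell\ln n)$, on $\mathcal E$ we also have
$$\sum_i\ln\Lambda_{|B_i|}\le\frac k2\ln(1+N)+k\ln\frac{C_0R}{\lambda}\le\frac k2\ln\ell+\mathcal O(k\ln\ln n).$$

In both cases, Lemma 2 gives
$$(1-\zeta/\delta)\ln M\le\frac k2\ln\ell+\mathcal O(\sqrt n\ln\ln n).$$
Choose $\zeta_0>0$ so that $1+\eta/2\le(1+\eta)(1-\zeta_0/\delta)$. This proves the upper bound in (16). The limit statement follows because $\ln\ell/\ln n\to\min\{\alpha,1/2\}$ and $\eta$ is arbitrary. ∎

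## V. Conclusion

With a shared key, packet insertion gives a covert channel through an exponential-server queue even when Bob cannot identify the inserted packets and Alice cannot retime Jack's. A causal Alice can send $\Theta(\sqrt{\lambda T})$ nats. Look-ahead that grows as a power of $T$ raises this to order $\sqrt{\lambda T}\ln(\lambda T)$, and Theorem 2 gives the exact leading constant in the limit of small error probability. Looking further ahead than about $\sqrt{\lambda T}$ packets does not improve that constant.

Three questions remain open. We have not determined the constant in Theorem 1. For positive look-ahead that is at most polylogarithmic in $T$, our bounds can differ by a factor of order $\ln\ln(\lambda T)$. We also do not know how short the key can be.

## Appendix

**Proof of (4).** Put $s=\sqrt f$. If $f\le4$, then $g=0$, and $\ln s\le s-1$ gives
$$f\ln f-f+1\le2s^3-3s^2+1=(s-1)^2(2s+1)\le5(s-1)^2 .$$
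If $f>4$, then $s-1\ge s/2$, so $g^2\le f/4\le(s-1)^2$. In this case $1+g^2=f/4$, and
$$f\ln f-f+1-f\ln(1+g^2)=f(\ln4-1)+1\le f\le4(s-1)^2 .$$
∎

**Proof of Fact 1.** Let $Q_r$ be an initially empty $M/M/1$ queue with service rate one and arrival rate $r\le(1+\lambda)/2$. At every time it is stochastically dominated by its geometric stationary law. Its fourth moment is therefore bounded in terms of $\lambda$ alone. All constants below depend only on $\lambda$.

Put $\bar q_r=r/(1-r)$ and $v(q)=q(q+1)/(2(1-r))$. For every $q\ge0$, the generator of the queue applied to $v$ equals
$$\frac{r(q+1)-q}{1-r}=\bar q_r-q .$$
Dynkin's formula gives
$$\int_s^t(Q_r-\bar q_r)\,du=v(Q_r(s))-v(Q_r(t))+\mathcal M_t-\mathcal M_s,$$
where $\mathcal M$ is a martingale with
$$\mathbb E(\mathcal M_t-\mathcal M_s)^2=\mathbb E\int_s^t\frac{r(Q_r+1)^2+Q_r^2}{(1-r)^2}\,du\le C(t-s).$$
Consequently,
$$\mathbb E\Big(\int_s^t(Q_r-\bar q_r)\,du\Big)^2\le C(1+t-s),\qquad \Big|\mathbb E\int_0^TQ_r\,du-\bar q_rT\Big|\le C. \tag{17}$$

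The derivative $\phi_i'$ equals $2/w$ on the first half of the slot and $-2/w$ on the second. Thus $\int\phi_i'Q^0\,dt=\int\phi_i'(Q^0-\bar q_\lambda)\,dt$. Applying the first bound in (17) to each half proves the first claim.

The queues $Q$ and $Q^0$ share the process $S$, so $Q\ge Q^0$ at all times. Their arrival rates are $\lambda+k/T$ and $\lambda$. The second bound in (17) gives
$$\sum_i\mathbb E\Big|\int\phi_i'(Q-Q^0)\,dt\Big|\le\frac2w\,\mathbb E\int_0^T(Q-Q^0)\,dt\le\frac2w\Big(T(\bar q_{\lambda+k/T}-\bar q_\lambda)+2C\Big)\le\frac{C_\lambda k}{w}.$$
∎
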